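# Mirrored Span-of-K Training: Strictly Proper at Every K ≥ 2 and Asymptotically Efficient in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-of-$K$ (MoK) training fits a sampler without evaluating its density, and is often used in place of maximum likelihood. However, it is biased. Its mirrored variant makes the data distribution stationary, but stationarity guarantees neither recovery nor efficient use of the data. In this paper, we obtain both. We first prove that, in dimension at least three, a regularizer can make a continuous loss of the target–candidate distances proper only if the result is a kernel score, and that kernel scores can be arbitrarily inefficient. We then propose **mirrored span-of-$K$ (MSoK)** training, which replaces the distance to the closest candidate by the logarithm of the squared distance to the candidates' affine span in a feature space. For the distance $|u-v|^r$ with $0<r<2$ and every $K\ge2$, its expected update is the gradient of a score that is strictly proper under logarithmic integrability conditions. For regular densities on Euclidean space or a compact manifold, this score converges to the negative log-likelihood as $K\to\infty$, up to scale and shift. In regular parametric models, including conditional ones, minimizing this score is asymptotically equivalent to maximum likelihood, however slowly $K$ tends to infinity with the sample size. The loss needs no bandwidth, discriminator, or knowledge of the intrinsic dimension.

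## 1. Introduction

Many generative models are easy to sample but have no tractable density. Min-of-$K$ (MoK) training handles such models by comparing each data point with $K$ samples and penalizing the smallest distance [1, 2]. One of its motivations is an analogy with maximum likelihood: the closest sample is near when the model density at the data point is high [3]. The number $K$ has also been proposed as an axis for scaling generative models [4].

However, the MoK optimum generally differs from the data distribution [5, 6]. Zhang et al. [7] showed that every nontrivial loss of the target–candidate distances has this defect. They proposed mirrored MoK (MMoK), which subtracts the MoK loss of a detached model sample. They proved that the data distribution is stationary under MMoK, and that it is the only stationary point when the outputs are equidistant atoms. This leaves two questions open. Can such a loss be *exact* for continuous outputs, meaning that the data distribution is its unique minimizer at every $K$? And what does a large $K$ gain over the energy score, which is already exact with two samples [8]?

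In this paper, we first show that a better regularizer cannot settle these questions. In dimension at least three, a continuous target-only loss plus a regularizer can be exact only if it is additive over the candidates, and therefore performs no selection. Such a loss can need arbitrarily many times more data than maximum likelihood.

Based on this analysis, we propose **mirrored span-of-$K$ (MSoK)** training. We keep the mirror term of [7], relax the choice of one candidate to the choice of an affine combination of candidates in feature space, and take a logarithm. For $0<r<2$, the relaxation changes the MoK loss by at most a constant factor, uniformly in $K$. Its logarithm is the increase in log squared volume when the target joins the simplex of candidates. Volume is symmetric in the vertices, so the mirrored update becomes a true gradient. We prove that the expected log volume is strictly concave in the sampling distribution, which makes the loss exact.

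In summary, our contributions are as follows:

- We prove that continuous regularized target-only losses cannot be both exact and efficient in all regular models, in dimension at least three (Theorem 1 and Proposition 1).
- We prove that MSoK is exact for every $K\ge2$ and $0<r<2$ under logarithmic integrability conditions. With a positive offset, this extends to atoms and to $r=2$ (Theorem 2).
- Without the offset and for regular densities, we prove that the MSoK score tends to the negative log-likelihood (Theorem 3). Our main result is that, in regular parametric models, its minimizer has mean squared error $O(1/n)$ uniformly in $K$, and asymptotically attains the Cramér–Rao bound along every sequence $K_n\to\infty$ (Theorem 4).

## 2. Related work

**Min-of-$K$ training and its bias.** Implicit maximum likelihood estimation relates nearest-sample matching to likelihood under structural conditions on the model [3]. The flattening and mode dropping of MoK are analyzed in [5–7]. Our closest predecessor is [7], from which we take the detached extra sample. The fact that a log nearest-neighbor distance estimates a log density is due to Kozachenko and Leonenko [9].

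**Proper losses computed from samples.** Kernel scores, including the energy score, have unbiased estimates from finitely many samples [8, 10]. Frongillo et al. [11] characterize such losses on finite spaces and implement the cross-entropy there with a Poisson number of samples. Leutbecher and Baran [12] correct the logarithmic score for ensemble size under a Gaussian assumption. We know of no earlier loss for continuous outputs that is strictly proper at each finite ensemble size and is proved to be efficient in the limit.

**Simulation-based estimation.** Simulated moments are consistent with a fixed number of draws but are generally inefficient [13]. Nonparametric simulated likelihood [14], simulated minimum distance [15], and adversarial estimation [16] can be efficient. Their guarantees use a smoothing parameter or a discriminator, and a simulation size tied to the amount of data. They control the total simulation budget, whereas our result concerns the number of samples compared in one evaluation of the loss.

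**Kriging and volumes.** Our relaxed distance is the ordinary kriging variance of a fractional Brownian field. Its comparison with the nearest distance is essentially Pitt's local nondeterminism [17], and its locality is a form of the screening effect [18]. Pauwels et al. [19] relate a population analogue to a power of the density. Pronzato et al. [20] prove concavity of a root of the expected squared volume of a Euclidean simplex, which depends only on the covariance. Deriving a proper score from a concave functional is classical [8]. Deducing concavity of an expectation from negative semidefinite pairwise increments is an idea used in convex rounding [21].

## 3. Analysis of corrected min-of-K training

### 3.1 Preliminaries

Outputs lie in $\mathbb R^N$, with Euclidean norm $|\cdot|$ and distance $\mathcal D(u,v)=|u-v|^r$. The data distribution is $p^*$ and the generated distribution is $q$. Given a target $x\sim p^*$ and independent candidates $Y=(y_1,\dots,y_K)$ from $q$, the MoK loss is $\mathcal L_{\rm MoK}=\min_i\mathcal D(y_i,x)$.

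A score $S(q,x)$ is *proper* on a class of distributions if $\mathbb E_{x\sim p^*}S(q,x)$ is minimized at $q=p^*$ for every $p^*$ in the class. It is *strictly proper*, or exact, if this minimizer is unique. An estimator is *efficient* if its asymptotic covariance is the inverse Fisher information, that is, the Cramér–Rao bound.

### 3.2 Limitations of regularized target-only losses

Consider a target-only loss with an arbitrary real-valued regularizer $\Omega$:

$$S(q,x)=\mathbb E\,\ell(|x-y_1|,\dots,|x-y_K|)+\Omega(q).\tag{1}$$

We assume that $\ell$ is continuous on $(0,\infty)^K$, and integrable whenever the target and candidates are independent with bounded, compactly supported densities. We may take $\ell$ symmetric. This form covers hard and soft minima with any diversity penalty.

**Theorem 1 (Exactness excludes selection).** *Let $N\ge3$. If (1) is proper on the bounded, compactly supported densities, then $\ell(t_1,\dots,t_K)=\sum_i\kappa(t_i)$ for some function $\kappa$.*

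*Proof sketch.* Properness forces a symmetry between the target and one candidate. Testing it on thin triangles shows that all mixed derivatives of $\ell$ vanish. See Appendix A.1. ∎

The mirror term does not depend on $x$, and the minimum is not additive. Hence, for $N\ge3$ and $K\ge2$, the MMoK update is not the gradient of a score that is proper on this class. The losses that remain are kernel scores,

$$S(q,x)=\int k(x,y)\,q(dy)+\Omega(q).\tag{2}$$

**Proposition 1 (Kernel scores are inefficient).** *For every $\varepsilon\in(0,1)$ there are two one-parameter models on $[0,1]^N$, satisfying Assumption 2 below, with the following property. Let (2) be proper on both, with $\sup_x\int|k(x,y)|\,dy<\infty$ on the cube. Then, in one of the models, either the expected score is constant in the parameter, or the minimum-score estimator has asymptotic variance at least $1/\varepsilon$ times the Cramér–Rao bound.*

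*Proof sketch.* Likelihood gives more weight to regions of low density, while a kernel fixes its weights in advance. See Appendix A.2. ∎

The two models do not depend on the kernel, so no preselected bandwidth avoids this loss of efficiency.

## 4. Mirrored span-of-K training

**Motivation.** Section 3 suggests that the distances between candidates must enter the selection itself. For $0<r\le2$ there is a map $\phi$ into a Hilbert space with $\|\phi(u)-\phi(v)\|^2=\mathcal D(u,v)$. It is given in Appendix A.3 for $r<2$, and is the identity for $r=2$. MoK measures the squared distance from $\phi(x)$ to the set $\{\phi(y_i)\}$. We use the affine span of this set instead.

**Construction.** Define

$$V(x\mid Y)=\min_{\sum_iw_i=1}\Big\{\sum_iw_i\mathcal D(y_i,x)-\frac12\sum_{i,j}w_iw_j\mathcal D(y_i,y_j)\Big\}.\tag{3}$$

The expression in braces equals $\|\phi(x)-\sum_iw_i\phi(y_i)\|^2$. The weights may be negative, and restricting them to one-hot vectors gives MoK. With one independent, detached sample $\tilde y\sim q$, the MSoK loss is

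$$\boxed{\ \mathcal L_{\rm MSoK}=\log V(x\mid Y)-\log V(\tilde y\mid Y).\ }\tag{4}$$

It is invariant under translations, rotations, and a common rescaling of all points.

**Algorithm 1. One training step of MSoK.**

1. Draw candidates $y_1,\dots,y_K\sim q$ and a detached extra sample $\tilde y\sim q$.
2. Form $G=\begin{pmatrix}D&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix}$, where $D_{ij}=\mathcal D(y_i,y_j)$.
3. For $z\in\{x,\tilde y\}$, set $b_z=(\mathcal D(y_1,z),\dots,\mathcal D(y_K,z),1)^\top$ and $V(z\mid Y)=\frac12b_z^\top G^{-1}b_z$.
4. Update the model with the gradient of (4).

Step 3 is the Lagrange solution of (3). The loss costs $O(K^2N+K^3)$ operations and uses as many model samples as MMoK. Unlike in MMoK, every candidate can receive a gradient.

To allow atoms or $r=2$, one may add an *offset* $\tau>0$ to the distance between every two different samples, even when their values coincide. This adds $\frac\tau2(1+\sum_iw_i^2)$ inside the braces in (3). We take $\tau=0$ unless stated otherwise.

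**Proposition 2 (Comparison with MoK; cf. [17]).** *For $0<r<2$ there is $c=c(N,r)>0$ such that $c\,\mathcal L_{\rm MoK}\le V(x\mid Y)\le\mathcal L_{\rm MoK}$ for all $K$, $x$, and $Y$.*

A proof is given in Appendix A.3.

**Theoretical guarantee at finite $K$.** Write $\Lambda_k(q,x)=\mathbb E\log V(x\mid y_1,\dots,y_k)$ and $H_k(q)=\int\Lambda_k(q,x)\,q(dx)$. Define the score and its excess risk by

$$S_K(q,x)=\Lambda_K(q,x)-H_K(q)+\frac1{K+1}\sum_{k=1}^KH_k(q),\tag{5}$$

$$\Delta_K(p^*,q)=\mathbb E_{x\sim p^*}\big[S_K(q,x)-S_K(p^*,x)\big].$$

For $\tau>0$, let $\mathcal P_\tau$ contain all distributions with $\int\log(1+|y|)\,q(dy)<\infty$. For $\tau=0$, also require $\sup_x\int\log^+(1/|x-y|)\,q(dy)<\infty$. Neither class requires a density.

**Theorem 2 (Exactness at every $K$).** *Let $K\ge2$. Let either $\tau=0$ and $0<r<2$, or $\tau>0$ and $0<r\le2$. Let $p^*,q\in\mathcal P_\tau$.*

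*(a) For every $x$, the derivative of $\mathbb E\mathcal L_{\rm MSoK}$ in $q$, with the law of $\tilde y$ held fixed, equals that of $S_K(q,x)$ along every mixture path in $\mathcal P_\tau$.*

*(b) If $q\ne p^*$, then $\Delta_K(p^*,q)>0$, and its derivative at $q$ in the direction $p^*-q$ is negative. Thus $S_K$ is strictly proper, and $p^*$ is the only distribution that is stationary under mixture perturbations.*

*(c) If $\tau>0$ and $p^*$ is supported on a finite set, then projected gradient flow of the masses on this set converges exponentially to $p^*$ from every initialization.*

*Proof sketch.* Let $F$ be the log Gram determinant of the feature simplex. Then (4) equals $F(x,Y)-F(\tilde y,Y)$, and the symmetry of $F$ gives (a). With all but two vertices fixed, the interaction of these two is $\log(1-\rho^2)$, where $\rho$ is the correlation of their residuals. The kernel $-\log(1-\rho^2)=\sum_j\rho^{2j}/j$ is strictly positive on nonzero signed measures of total mass zero. See Appendix A.4. ∎

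Part (c) allows any geometry of the atoms and gives convergence, whereas the corresponding theorem of [7] concerns stationary points on equidistant atoms.

**Theoretical guarantee at large $K$.** We next identify what additional candidates provide.

**Assumption 1 (Regular densities).** The set $\mathcal M$ is either $\mathbb R^N$, with $d=N$, or a compact smooth submanifold without boundary, of dimension $d\ge1$. Densities are taken with respect to its volume. For fixed $C_0,\alpha>0$, each density $q$ satisfies $q\le C_0$ and $\int|y|^\alpha q(y)\,dy\le C_0$, and is continuous at $q$-almost every point.

Such densities belong to $\mathcal P_0$.

**Theorem 3 (Likelihood limit).** *Let $\tau=0$ and $0<r<2$. There is a constant $\beta=\beta(d,r)$ such that, for every $q$ satisfying Assumption 1,*

$$S_K(q,x)+\frac rd\log K\ \longrightarrow\ -\frac rd\log q(x)+\beta .$$

*The convergence holds at every continuity point with $q(x)>0$, and in $L^m(q)$ for all $m<\infty$. If $p^*\ll q$ also satisfies Assumption 1 and $p^*/q\in L^a(q)$ for some $a>1$, then $\Delta_K(p^*,q)\to\frac rd\,\mathrm{KL}(p^*\|q)$.*

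*Proof sketch.* Near $x$, the candidates approach a Poisson process of intensity $Kq(x)$. We show that distant candidates do not affect the limit, so scaling determines its dependence on $q(x)$. See Appendix A.5. ∎

**Assumption 2 (Regular model).** The set $\Theta\subset\mathbb R^P$ is compact and convex, and $p^*=q_{\theta^*}$ for an interior point $\theta^*$. In addition:

1. The densities $q_\theta$ satisfy Assumption 1 with common constants, and are positive exactly on a common open set $U\subset\mathcal M$.
2. Both $q_\theta(x)$ and $s_\theta(x)=\nabla_\theta\log q_\theta(x)$ are continuous on $\Theta\times U$.
3. $\sup_\theta\mathbb E_\theta|s_\theta|^m<\infty$ for all $m$, and $\sup_{\theta,\theta'}\mathbb E_\theta(q_{\theta'}/q_\theta)^a<\infty$ for some $a>1$.
4. $q_\theta\ne p^*$ for $\theta\ne\theta^*$, and $I=\mathbb E_{\theta^*}s_{\theta^*}s_{\theta^*}^\top$ is nonsingular.

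The model may also depend measurably on a random conditioning input whose law does not involve $\theta$. In that case, conditions 1–3 are required for each input with common constants, and condition 4 only for the joint law.

The densities are used only in the analysis. Given $n$ independent observations, let $\hat\theta_{n,K}$ minimize $\sum_{i=1}^nS_K(q_\theta,x_i)$ over $\Theta$. This objective is averaged over the model noise, which corresponds to drawing fresh candidates whenever a data point is visited.

**Theorem 4 (Efficiency).** *Let $\tau=0$ and $0<r<2$, and suppose that Assumption 2 holds.*

*(a) There is $C<\infty$, depending only on the model and $r$, with $\mathbb E|\hat\theta_{n,K}-\theta^*|^2\le C/n$ for all $n\ge1$ and $K\ge2$.*

*(b) For fixed $K\ge2$, $\sqrt n(\hat\theta_{n,K}-\theta^*)\Rightarrow\mathcal N(0,\Sigma_K)$. Moreover, $\Sigma_K\to I^{-1}$ as $K\to\infty$.*

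*(c) For every sequence $K_n\to\infty$, $\sqrt n(\hat\theta_{n,K_n}-\hat\theta_n^{\rm ML})\to0$ in probability, where $\hat\theta_n^{\rm ML}$ is the maximum likelihood estimator.*

*Proof sketch.* Up to centering, $-\nabla_\theta S_K$ is a weighted average of $s_\theta$. The weights are nonnegative and symmetric, they concentrate at the target, and their total mass tends to $r/d$. An approximate likelihood ordinarily needs a gradient bias of order $o(n^{-1/2})$, which ties $K$ to $n$. Here that bias is zero at every $K$, so any rate of approximation suffices. See Appendix A.6. ∎

Together with Proposition 1, this shows what a large $K$ gains over a kernel score: it recovers the statistical efficiency of likelihood.

## 5. Examples

**The line.** Let $N=r=1$. Then $V$ is the conditional variance of Brownian motion. If the nearest candidates to the left and right of $x$ are at distances $a$ and $b$, then $V=ab/(a+b)$. If all candidates lie on one side, $V$ is the MoK loss. The function $F$ is the sum of the log gaps, which resembles the maximum spacing criterion [22]. In the Poisson limit, $a$ and $b$ are independent standard exponentials, so $\mathbb E\log V=-1-\gamma$ and $\beta=-\gamma$, where $\gamma$ is Euler's constant. Removing either neighbor raises $\mathbb E\log V$ by $1/2$, in agreement with the total weight $r/d=1$.

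**Regular models.** Gaussian and Student location–scale families satisfy Assumption 2 on compact convex parameter sets with scales bounded away from zero. So does every smooth, positive, identifiable family on a compact manifold with nonsingular information, such as a model of rotations. Algorithm 1 is the same in all cases, and is given neither the manifold nor its dimension.

## 6. Conclusion

We showed that, in dimension at least three, no regularizer makes closest-candidate selection exact. Relaxing the selection to the candidates' affine span and mirroring its logarithm gives an exact loss for every $K\ge2$, under logarithmic integrability conditions. In regular models, this loss becomes equivalent to maximum likelihood as $K$ grows, although it uses only distances between samples. Appendix B discusses the limitations.

## A. Proofs and derivations

Constants $C$ may change from line to line.

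### A.1 Details about Theorem 1

*Proof.* Assume $K\ge2$. Step 1 derives an identity from properness. Step 2 applies it to triangles, and Step 3 extends the conclusion to all distances.

**Step 1 (A cycle identity).** Take bounded, compactly supported densities $b_1,\dots,b_{K+2}$ and mixtures $q_\pi=\sum_j\pi_jb_j$. Let $a_i(\pi)$ be the expectation of $\ell$ with target law $b_i$ and candidate law $q_\pi$. It is a homogeneous polynomial in $\pi$. Put $\Phi(\pi)=\pi\cdot a(\pi)+\Omega(q_\pi)$. Properness says that

$$\Phi(\pi')\le\Phi(\pi)+(\pi'-\pi)\cdot a(\pi).$$

Using this inequality in both directions shows that $\Phi$ is differentiable along the simplex, with gradient $a$. Hence the matrix $B_{ij}=\partial_ja_i$ is symmetric on zero-sum vectors. Applying this to $e_1-e_3$ and $e_2-e_3$ gives

$$B_{12}+B_{23}+B_{31}=B_{21}+B_{32}+B_{13}.$$

Both sides are homogeneous of degree $K-1$, so their coefficients of $\pi_4\cdots\pi_{K+2}$ agree. Shrink $b_1,b_2,b_3$ to distinct points $x_1,x_2,x_3$, and the other densities to points $z_2,\dots,z_K$ different from these. With $\mathbf t(x)=(|x-z_k|)_{k=2}^K$ and $x_4=x_1$, continuity gives

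$$\sum_{i=1}^3\Big[\ell\big(|x_i-x_{i+1}|,\mathbf t(x_i)\big)-\ell\big(|x_i-x_{i+1}|,\mathbf t(x_{i+1})\big)\Big]=0.\tag{6}$$

**Step 2 (Thin triangles).** Let $O_i=\{t\in(0,\infty)^K:t_i<2\min_{k\ne i}t_k\}$. Take $(u,\mathbf t)$ and $(u',\mathbf t')$ close to a given point of $O_1$, with $u<u'$. Set $h=\frac12\sqrt{u'^2-u^2}$. In a three-dimensional subspace, choose

$$x_1=(0,0,h),\qquad x_2=(u,0,h),\qquad x_3=(u,0,-h).$$

The lengths $u$, $\sqrt{t_k^2-h^2}$, and $\sqrt{t_k'^2-h^2}$ satisfy the triangle inequalities. We can therefore place each $z_k$ at height zero so that $\mathbf t(x_1)=\mathbf t$ and $\mathbf t(x_2)=\mathbf t(x_3)=\mathbf t'$. Then (6) becomes

$$\ell(u,\mathbf t)-\ell(u,\mathbf t')=\ell(u',\mathbf t)-\ell(u',\mathbf t').$$

By symmetry, $\partial_i\partial_j\ell=0$ on $O_i$ for all $j\ne i$, in the sense of distributions.

**Step 3 (All distances).** The distribution $\psi=\partial_1\partial_2\ell$ vanishes on $O_1\cup O_2$, and $\partial_k\psi=0$ on $O_k$ for every $k$. From any $t$, follow the path $(\max\{t_k,\lambda\})_k$ as $\lambda$ increases from $\min_kt_k$ to $\min\{t_1,t_2\}$. On each linear piece, every moving coordinate $k$ is a smallest coordinate, so the piece lies in $O_k$. Thus $\psi$ is locally invariant under translation along the piece. The path ends in $O_1\cup O_2$, so $t$ is outside the support of $\psi$. All mixed derivatives therefore vanish on $(0,\infty)^K$. A continuous symmetric function with this property has the form $\sum_i\kappa(t_i)$. ∎

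The integrability assumption makes $\kappa(|\cdot|)$ locally integrable, so Proposition 1 applies to the resulting score.

### A.2 Details about Proposition 1

*Proof.* Put $\eta=\varepsilon/4$. Split the cube into four equal open slabs. Let $A_1$ be the union of the first two and $A_2$ the union of the last two. Let $\mu$ take the values $1,-1,1,-1$ on the slabs. For $j=1,2$, let $q^{(j)}$ equal $\eta$ on $A_j$ and $2-\eta$ on the other half. The models are $q^{(j)}+\theta\mu$, with $|\theta|\le\eta/2$ and $\theta^*=0$. Both have Fisher information at least $1/(2\eta)$.

Set $u(x)=\int k(x,y)\mu(y)\,dy$, $b=\int u\mu$, and $a=\int u\,q^{(j)}$. By properness, $\theta\mapsto\theta(a+b\theta_0)+\Omega(q_\theta)$ is minimized at $\theta_0$ for every $\theta_0$. This forces $\Omega(q_\theta)=\Omega(q_0)-a\theta-b\theta^2/2$ and $b\le0$. If $b=0$, the expected score is constant. Otherwise the estimator is $(n^{-1}\sum_iu(x_i)-a)/b$, clipped to the parameter interval, and its asymptotic variance is $\operatorname{Var}_{q^{(j)}}(u)/b^2$.

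Let $v_j=\inf_t\int_{A_j}(u-t)^2$, and assume by symmetry that $v_2\ge v_1$. Since $\mu$ has integral zero on each $A_j$, Cauchy–Schwarz gives $b^2\le2v_2$. Also $\operatorname{Var}_{q^{(1)}}(u)\ge v_2$. In model 1, the asymptotic variance is thus at least $1/2$, while the Cramér–Rao bound is at most $2\eta=\varepsilon/2$. ∎

### A.3 Details about Proposition 2

We prove Proposition 2 together with two geometric facts needed at large $K$. Let $0<r<2$ and $\sigma=(N+r)/2$. Define $\phi(y)\in L^2(\mathbb R^N)$ by

$$\phi(y)(\xi)=C_{N,r}\,(e^{i\xi\cdot y}-1)\,|\xi|^{-\sigma}.$$

By scaling and rotation invariance, the constant can be chosen so that $\|\phi(u)-\phi(v)\|^2=|u-v|^r$. Let $\mathcal H$ be the closed real span of these functions.

For $f:\mathbb R^N\to\mathbb R$, let $[f]$ be the smallest constant such that

$$\Big|\sum_ia_if(y_i)\Big|\le[f]\,\Big\|\sum_ia_i\phi(y_i)\Big\|\quad\text{for all finite sums with }\sum_ia_i=0.\tag{7}$$

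By the Riesz representation theorem, $[f]<\infty$ exactly when $f=f(0)+\langle h,\phi(\cdot)\rangle$ for some $h\in\mathcal H$, and then $[f]=\|h\|$. This seminorm is translation invariant, and $[f(L\,\cdot)]=L^{r/2}[f]$. For $f$ in the Sobolev space $H^\sigma$, Fourier inversion and Cauchy–Schwarz give

$$[f]^2\le C\int|\xi|^{2\sigma}|\hat f(\xi)|^2\,d\xi.\tag{8}$$

Fix a smooth function $\chi$ that equals $1$ near the origin and is supported in the open ball of radius $1/2$.

**Lemma 1 (Separation).** *There is $c=c(N,r)>0$ with the following property. Let $y_1,\dots,y_n$ be distinct, with $n\ge2$, and let $\delta_i=\min_{j\ne i}|y_i-y_j|$. If $\sum_ia_i=0$, then*

$$\Big\|\sum_ia_i\phi(y_i)\Big\|^2\ge c\sum_ia_i^2\delta_i^r.$$

*Proof.* Let $f=\sum_ib_i\chi((\cdot-y_i)/\delta_i)$. The summands have disjoint supports. Fix an integer $m>\sigma$. For $t>0$, write $f=f_0+f_1$, where $f_0$ contains the terms with $\delta_i\le t$. Then

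$$\int\min\{1,t|\xi|\}^{2m}|\hat f|^2\le C\big(\|f_0\|_{L^2}^2+t^{2m}\|\nabla^mf_1\|_{L^2}^2\big)\le C\sum_ib_i^2\delta_i^N\min\{1,t/\delta_i\}^{2m}.$$

Integrating against $t^{-2\sigma-1}dt$ and using (8) gives $[f]^2\le C\sum_ib_i^2\delta_i^{-r}$. Now take $b_i=a_i\delta_i^r$ in (7). ∎

*Proof of Proposition 2.* One-hot weights give the upper bound. For the lower bound, we may assume that the target and candidates are distinct. Apply Lemma 1 to $x,y_1,\dots,y_K$ with coefficients $1,-w_1,\dots,-w_K$, and keep only the term of $x$. ∎

**Lemma 2 (Total effect of deletions).** *Let $Y$ consist of distinct points, and let $A\subset Y$ be nonempty. Then*

$$\sum_{y_i\notin A}\big[V(x\mid Y\setminus y_i)-V(x\mid Y)\big]\le c^{-1}\big[V(x\mid A)-V(x\mid Y)\big].$$

*Proof.* Let $w$ be optimal for $Y$. By orthogonality, any weights $w'$ summing to one have objective value

$$V(x\mid Y)+\Big\|\sum_i(w'_i-w_i)\phi(y_i)\Big\|^2.$$

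Moving the weight of $y_i$ to its nearest neighbor in $Y$ gives $V(x\mid Y\setminus y_i)-V(x\mid Y)\le w_i^2\delta_i^r$. Taking $w'$ optimal for $A$ and applying Lemma 1 gives $V(x\mid A)-V(x\mid Y)\ge c\sum_{y_i\notin A}w_i^2\delta_i^r$. ∎

For an infinite sequence $\Pi=(z_j)$, let $V(0\mid\Pi)$ be the decreasing limit of $V(0\mid z_1,\dots,z_L)$.

**Lemma 3 (Locality).** *Let $\Pi=(z_j)$ consist of distinct nonzero points with $|z_j|\to\infty$. Let $Y^n=(y^n_j)$ be finite configurations, listed by increasing norm, whose sizes tend to infinity. If $y^n_j\to z_j$ for every $j$, then $V(0\mid Y^n)\to V(0\mid\Pi)>0$.*

*Proof.* Positivity follows from Proposition 2. Using fixed weights on finitely many indices gives $\limsup_nV(0\mid Y^n)\le V(0\mid\Pi)$. The lower bound has three steps.

**Step 1 (Cutoffs are bounded).** We claim that $[\chi f]\le C[f]$ whenever $f(0)=0$. Write $f=\langle h,\phi(\cdot)\rangle$ and split the defining integral at $|\xi|=1$. Since $\int_{|\xi|\le1}|\xi|^{2-2\sigma}d\xi<\infty$, the low-frequency part and each of its derivatives are bounded by $C\|h\|$ on the unit ball. Since $2\sigma>N$, the high-frequency part is an $H^\sigma$ function plus a constant, both of size at most $C\|h\|$. Multiplication by $\chi$ is bounded on $H^\sigma$, so (8) proves the claim.

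**Step 2 (A compactly supported test function).** Let $h$ be the residual of $\phi(0)$ after projection on the closed affine span of $\phi(\Pi)$. The function $f=\langle h,\phi(\cdot)-\phi(z_1)\rangle$ vanishes on $\Pi$, and $f(0)=[f]^2=V(0\mid\Pi)$. Put $f_L=\chi((\cdot-z_1)/L)f$. Step 1 and scaling give $[f_L]\le C[f]$ for all $L$.

As $L\to\infty$, $f_L$ converges pointwise to $f$, so the representing vectors converge weakly to $h$. By Mazur's lemma, finite convex combinations of them, with arbitrarily large $L$, converge in norm. Hence, for each $\varepsilon>0$, there is a continuous, compactly supported $\tilde f$ that vanishes on $\Pi$ and satisfies $\tilde f(0)=f(0)$ and $[\tilde f]\le[f]+\varepsilon$.

**Step 3 (Moving the zeros).** There is $j_0$ such that, for large $n$, only indices $j\le j_0$ can have $y_j^n$ in the support of $\tilde f$. Set

$$\tilde f_n=\tilde f-\sum_{j\le j_0}\tilde f(y_j^n)\,\chi\big((\cdot-y_j^n)/\eta\big).$$

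For a small fixed $\eta$ and large $n$, each bump avoids the origin and all other points of $Y^n$. Then $\tilde f_n$ vanishes on $Y^n$, $\tilde f_n(0)=f(0)$, and $[\tilde f_n-\tilde f]\to0$. By (7), $\liminf_nV(0\mid Y^n)\ge f(0)^2/([f]+\varepsilon)^2$. Let $\varepsilon\to0$. ∎

### A.4 Details about Theorem 2

*Proof.* Step 1 expresses the loss through volumes. Step 2 isolates the interaction of two samples, and Step 3 proves its positivity. Step 4 draws the conclusions.

**Step 1 (Volumes).** When $\tau>0$, append to the feature of each sample its own orthogonal coordinate of length $\sqrt{\tau/2}$. In both cases, $V$ is the squared distance from the target's feature to the affine span of the candidates' features.

Let $F(y_0,\dots,y_k)$ be the log Gram determinant of the differences between the features of $y_1,\dots,y_k$ and that of $y_0$, with $F(y_0)=0$. Up to a constant, it is the log squared volume of a simplex, so it is symmetric. The base-times-height formula gives

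$$F(x,Y)=F(Y)+\log V(x\mid Y).\tag{9}$$

For $\tau=0$, $V$ is controlled by Proposition 2. For $\tau>0$, we have $\tau/2\le V\le\mathcal L_{\rm MoK}+\tau$. Thus $F$ is integrable when its arguments are independent with laws in $\mathcal P_\tau$, even if one argument is fixed. Iterating (9) gives

$$\mathcal L_{\rm MSoK}=F(x,Y)-F(\tilde y,Y),\qquad S_K(q,x)=\mathbb EF(x,Y)-\frac K{K+1}\,\mathbb EF(\tilde y,Y).\tag{10}$$

The last expectation is a symmetric multilinear form in $K+1$ copies of $q$. Its derivative has $K+1$ equal terms, and fixing the law of $\tilde y$ retains $K$ of them. This proves (a).

**Step 2 (Two samples).** Fix $K-1$ samples $Z$. Let $u(x)$ be the residual of $\phi(x)$ after projection on the affine span of their features. Then $V(x\mid Z)=\|u(x)\|^2+\tau/2$. Put $v(x)=u(x)/\sqrt{V(x\mid Z)}$, excluding $x\in Z$ if $\tau=0$. Projecting on one more direction gives

$$J(x,y\mid Z):=\log\frac{V(x\mid Z)}{V(x\mid y,Z)}=-\log\big(1-\langle v(x),v(y)\rangle^2\big).$$

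In particular, $J$ is nonnegative and symmetric in $x$ and $y$, and

$$F(x,y,Z)=F(Z)+\log V(x\mid Z)+\log V(y\mid Z)-J(x,y\mid Z).$$

Differentiate (10) in a direction $\mu$ of total mass zero. Terms that do not involve $y$ integrate to zero, and $\log V(y\mid Z)$ cancels between the two expectations. Therefore

$$\partial_\mu S_K(q,x)=-K\int\mathbb E\big[J(x,y\mid Z)-J(\tilde y,y\mid Z)\big]\,\mu(dy).\tag{11}$$

**Step 3 (Strict positivity).** Define

$$Q_q(\nu,\mu)=K\,\mathbb E_{Z\sim q^{K-1}}\iint J(x,y\mid Z)\,\nu(dx)\,\mu(dy).$$

Let $\mu\ne0$ be a finite signed measure of total mass zero with $Q_q(|\mu|,|\mu|)<\infty$. If $\tau=0$, assume that it has no atoms. We claim that $Q_q(\mu,\mu)>0$. For almost every $Z$, expanding the logarithm gives

$$\iint J\,d\mu\,d\mu=\sum_{j\ge1}\frac1j\Big\|\int v^{\otimes2j}\,d\mu\Big\|^2.\tag{12}$$

The map $x\mapsto v(x)\otimes v(x)$ is injective. Indeed, suppose that $v(x)=\pm v(y)$ with $x\ne y$. If $\tau=0$, this gives an affine dependence among the features of distinct points, contrary to Lemma 1. If $\tau>0$, it gives $u(x)=\pm u(y)$. The appended coordinates of $u(x)$ are $-\sqrt{\tau/2}$ times its projection weights, which sum to one. So the sign is positive, the weights agree, and $\phi(x)=\phi(y)$, again a contradiction.

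In an orthonormal basis, the products $v_a(x)v_b(x)$ thus define a continuous injection into a countable product of copies of $[-1,1]$. If (12) vanished, the image of $\mu$ would integrate every polynomial to zero, including the constants. By Stone–Weierstrass, this image would be zero. Injectivity would then make $\mu$ vanish on every compact subset of the domain of $v$, so $\mu=0$. Hence (12) is positive, which proves the claim.

**Step 4 (Conclusions).** Averaging (11) over $x\sim p^*$ gives $\partial_\mu\Delta_K(p^*,q)=Q_q(q-p^*,\mu)$. With $\mu=q-p^*\ne0$, we obtain

$$\Delta_K(p^*,q)=\int_0^1t\,Q_{p^*+t\mu}(\mu,\mu)\,dt>0.$$

The derivative at $q$ toward $p^*$ is $-Q_q(\mu,\mu)<0$. This proves (b).

For (c), identify distributions on the finite set with mass vectors $\pi$, and $p^*$ with $\pi^*$. By continuity and compactness, there is $\lambda>0$ with $Q_\pi(\mu,\mu)\ge\lambda|\mu|^2$ for all $\pi$ and all zero-sum $\mu$. Projected gradient flow is $\dot\pi=-\nabla\Delta_K-\nu$, where $\nu$ lies in the outward normal cone of the simplex at $\pi$. Since $\nu\cdot(\pi-\pi^*)\ge0$, we get $\frac d{dt}|\pi-\pi^*|^2\le-2\lambda|\pi-\pi^*|^2$. ∎

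**Remark.** The symmetry argument of Step 1 also applies to the parameters of a generator. Backpropagation through (4) is an unbiased estimate of $\nabla_\theta S_K$ whenever differentiation of $F$ and expectation can be exchanged.

### A.5 Details about Theorem 3

Let $R_1\le R_2$ be the two smallest Euclidean distances from the target to the candidates. We use the following *local setting*. The number $K$ tends to infinity, possibly along a subsequence. The candidate densities $q_K$ satisfy Assumption 1 with common constants. The point $x\in\mathcal M$ is fixed, and $q_K(y)\to\lambda>0$ as $(K,y)\to(\infty,x)$.

In this setting, the mean measure of the rescaled candidates $(K\lambda)^{1/d}(y_i-x)$ converges vaguely to Lebesgue measure on the tangent space. The Poisson limit theorem states that $K$ i.i.d. points whose mean measures converge vaguely to a Radon measure converge in law to the Poisson process with that mean measure [23, Ch. 3]. Call this unit-intensity process $\Pi$. Its points have distinct positive norms almost surely. By Skorokhod's representation theorem, we may therefore assume that the hypotheses of Lemma 3 hold almost surely.

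**Lemma 4 (Moments).** *For $j=1,2$ and every $m\ge1$, the moment $\mathbb E|\log(KR_j^d)|^m$ is bounded in each of the following cases:*

*(i) $x\sim q$, uniformly over $K\ge j$ and densities $q$ satisfying Assumption 1 with common constants;*

*(ii) the local setting, for all large $K$.*

*Proof.* We bound both tails of $KR_j^d$ by powers. A ball of radius $t$ has mass at most $Ct^d$, so $\Pr(KR_1^d<u)\le Cu$. For the upper tail it suffices to treat $R_1$, because $R_2$ is at most the larger of the nearest distances in two halves of the sample. Let $u\ge1$ and $t=(u/K)^{1/d}$.

For (i), put $L=u^{1/(2d)}$. If $t>L$, then $\Pr(R_1>t)\le\Pr(|x-y_1|>L)\le CL^{-\alpha}$. Otherwise, partition $\mathcal M\cap B(0,L)$ into at most $C(L/t)^d$ cells of diameter at most $t$. A cell of mass $\pi$ contains the target and no candidate with probability $\pi(1-\pi)^K\le1/K$. Hence $\Pr(R_1>t)\le CL^{-\alpha}+Cu^{-1/2}$.

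For (ii), there are $t_0,c_1>0$ such that $q_K(B(x,t))\ge c_1t^d$ for $t\le t_0$ and large $K$. In this range, $\Pr(R_1>t)\le e^{-c_1u}$. For $t>t_0$, we have $\Pr(R_1>t)\le Ct^{-\alpha}e^{-c_1t_0^d(K-1)}\le Cu^{-\alpha/d}$. ∎

*Proof of Theorem 3.* Take $q_K=q$ and a continuity point with $\lambda=q(x)>0$. By scaling and Lemma 3, $(K\lambda)^{r/d}V(x\mid Y)$ converges in law to $V(0\mid\Pi)$. By Proposition 2, $\log(K^{r/d}V)$ differs from $\frac rd\log(KR_1^d)$ by a bounded amount. Lemma 4(ii) gives uniform integrability, so

$$\Lambda_K(q,x)+\frac rd\log K\to-\frac rd\log q(x)+\beta_0,\qquad\beta_0=\mathbb E\log V(0\mid\Pi).\tag{13}$$

Since $V$ depends only on distances, $\beta_0$ depends only on $d$ and $r$. By Lemma 4(i), the left side of (13) is bounded in every $L^m(q)$, so it also converges in every $L^m(q)$. In particular, $H_k(q)+\frac rd\log k$ has a finite limit. This limit cancels in (5), and Stirling's formula gives

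$$-H_K+\frac1{K+1}\sum_{k=1}^KH_k=\frac rd\Big(\log K-\frac{\log K!}{K+1}\Big)+o(1)\to\frac rd.$$

The first claim follows with $\beta=\beta_0+r/d$. If $p^*/q\in L^a(q)$, Hölder's inequality gives convergence in $L^1(p^*)$. Subtracting the same limit for $q=p^*$ proves the second claim. ∎

### A.6 Details about Theorem 4

The derivative (11) is governed by the operator

$$T_K^qf(x)=K\,\mathbb E\big[f(y_1)J(x,y_1\mid y_2,\dots,y_K)\big]=\mathbb E\sum_{i=1}^Kf(y_i)J_i,\qquad J_i=\log\frac{V(x\mid Y\setminus y_i)}{V(x\mid Y)}.$$

**Lemma 5 (Approximate identity).**

*(i) For $m\ge1$, $\|T_K^qf\|_{L^m(q)}\le C_m\|f\|_{L^{4m}(q)}$, uniformly over $K\ge2$ and densities satisfying Assumption 1 with common constants.*

*(ii) In the local setting, let $f_K$ be uniformly bounded, with $f_K(y)\to f_0$ as $(K,y)\to(\infty,x)$. Then $T_K^{q_K}f_K(x)\to\frac rdf_0$.*

*Proof.* Relabel the candidates by increasing distance from $x$. Lemma 2 and $\log t\le t-1$ give

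$$\sum_{i>L}J_i\le c^{-1}\Big(\frac{V(x\mid y_1,\dots,y_L)}{V(x\mid Y)}-1\Big).\tag{14}$$

For $L=1$, the right side is at most $c^{-2}$ by Proposition 2. That proposition also gives $J_1\le\log\big(R_2^r/(cR_1^r)\big)$. Hence

$$0\le\sum_iJ_i\le C+r\log(R_2/R_1).\tag{15}$$

For (i), put $\omega=T_K^q1$. By (15) and Lemma 4(i), all moments of $\omega$ under $q$ are bounded uniformly. The measure $\Gamma(dx,dy)=K\,\mathbb E_Z[J(x,y\mid Z)]\,q(dx)q(dy)$ is symmetric, so both of its marginals equal $\omega q$. Jensen's inequality and two applications of Cauchy–Schwarz give

$$\int|T_K^qf|^m\,dq\le\int\omega(x)^{m-1}|f(y)|^m\,d\Gamma\le\Big(\int\omega^{2m-1}dq\int\omega|f|^{2m}dq\Big)^{1/2}\le C\|f\|_{L^{4m}(q)}^m.$$

For (ii), use the coupling with $\Pi=(z_i)$ from Appendix A.5. By Lemma 3, each $J_i$ converges almost surely to $J_i^\Pi=\log\big(V(0\mid\Pi\setminus z_i)/V(0\mid\Pi)\big)$. Also $f_K(y_i)\to f_0$ for each $i$. By (14),

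$$\limsup_K\sum_{i>L}J_i\le c^{-1}\Big(\frac{V(0\mid z_1,\dots,z_L)}{V(0\mid\Pi)}-1\Big),$$

and the right side tends to zero as $L\to\infty$. Thus $\sum_if_K(y_i)J_i\to f_0\sum_iJ_i^\Pi$ almost surely. These sums are uniformly integrable by (15) and Lemma 4(ii). Therefore $T_K^{q_K}f_K(x)\to\omega_\infty f_0$, where $\omega_\infty=\mathbb E\sum_iJ_i^\Pi$ depends only on $d$ and $r$.

To identify $\omega_\infty$, fix one density $q$ and a continuity point at which it is positive. Since $T_k^q1=k(\Lambda_{k-1}-\Lambda_k)$,

$$\Lambda_1(q,x)-\Lambda_K(q,x)=\sum_{k=2}^K\frac{T_k^q1(x)}k=(\omega_\infty+o(1))\log K.$$

Comparison with (13) gives $\omega_\infty=r/d$. ∎

*Proof of Theorem 4.* Steps 1 and 2 show that the gradient of the score depends continuously on $(K,\theta)$, including at $K=\infty$. Steps 3 and 4 control the mean and the fluctuations of the objective. Step 5 concludes.

Let $\mathcal K=\{2,3,\dots,\infty\}$, with its usual compact topology. Set $S_\infty(q,x)=-\frac rd\log q(x)$ and $T_\infty^qf=\frac rdf$, so that $\hat\theta_{n,\infty}=\hat\theta_n^{\rm ML}$. We use two consequences of Assumption 2. First, with $b=a/(a-1)$, Hölder's inequality gives

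$$\|f\|_{L^m(q_{\theta'})}\le C\|f\|_{L^{mb}(q_\theta)}\quad\text{for all }\theta,\theta'.\tag{16}$$

Second, Scheffé's lemma and truncation give

$$\theta_j\to\theta,\quad f_j\to f\text{ pointwise},\quad\sup_j\mathbb E_{\theta_j}f_j^2<\infty\quad\Longrightarrow\quad\mathbb E_{\theta_j}f_j\to\mathbb E_\theta f.\tag{17}$$

The implication (17) also holds for finite products of $q_\theta$.

**Step 1 (The gradient).** Suppose that all moments of $f$ are bounded uniformly in $\theta$. Integrating $\nabla_\theta q_\theta=s_\theta q_\theta$ along segments and using Fubini's theorem and (17) shows that $\mathbb E_\theta f$ is continuously differentiable, with gradient $\mathbb E_\theta[fs_\theta]$. In particular, $\mathbb E_\theta s_\theta=0$.

The same rule for products applies to (10), because $|F|$ is bounded by a constant, depending on $K$, times one plus the sum of the absolute log pairwise distances. The computation of (11), with $\mu=s_\theta q_\theta$, gives

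$$g_K(\theta,x):=\nabla_\theta S_K(q_\theta,x)=-T_K^{q_\theta}s_\theta(x)+\mathbb E_\theta\big[T_K^{q_\theta}s_\theta\big].$$

This also holds at $K=\infty$, and $g_K(\cdot,x)$ is continuous for every $x\in U$. In particular,

$$\mathbb E_\theta\,g_K(\theta,\cdot)=0\qquad\text{for all }K\in\mathcal K\text{ and }\theta\in\Theta.\tag{18}$$

**Step 2 (Joint continuity).** We claim that $(K,\theta)\mapsto g_K(\theta,\cdot)$ is continuous from $\mathcal K\times\Theta$ to $L^m(p^*)$ for every $m$. By Lemma 5(i) and (16), all these norms are uniformly bounded.

Clip each coordinate of $s_\theta$ to $[-M,M]$, and call the result $s_\theta^M$. By the same two estimates, clipping changes $T_K^{q_\theta}s_\theta$ by at most $C/M$ in $L^m(p^*)$, uniformly in $(K,\theta)$. Now let $(K_j,\theta_j)\to(K,\theta)$. For every $x\in U$,

$$T_{K_j}^{q_{\theta_j}}s^M_{\theta_j}(x)\to T_K^{q_\theta}s_\theta^M(x).$$

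For finite $K$ this follows from (17). For $K=\infty$ it follows from Lemma 5(ii) and the continuity of $s_\theta$. Bounded higher moments turn pointwise convergence into convergence in $L^m(p^*)$, and we then let $M\to\infty$. The centering terms converge by (16) and (17).

For a conditional model, this argument applies to each input with common bounds. Dominated convergence over the input proves the claim. From now on, expectations include the input.

**Step 3 (The mean objective).** Define

$$A_K(\theta,\theta')=-\mathbb E_{\theta'}\big[g_K(\theta,\cdot)\,s_{\theta'}^\top\big],\qquad A_K=A_K(\theta^*,\theta^*).$$

By Step 2, (16), and (17), this function is continuous on $\mathcal K\times\Theta^2$. We have $A_\infty=\frac rdI$. For finite $K$, the matrix $A_K$ is symmetric, and $h^\top A_Kh=Q_{p^*}(\mu,\mu)$ with $\mu=(h^\top s_{\theta^*})p^*$, averaged over the input if there is one. Since $I$ is nonsingular, Step 3 of Appendix A.4 shows that $A_K$ is positive definite. Its smallest eigenvalue is therefore bounded away from zero on the compact set $\mathcal K$.

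Write $\Delta_K(\theta)=\Delta_K(p^*,q_\theta)$ and $\theta=\theta^*+h$. By (18),

$$\nabla\Delta_K(\theta)=\mathbb E_{\theta^*}g_K(\theta,\cdot)-\mathbb E_\theta\,g_K(\theta,\cdot)=\int_0^1A_K(\theta,\theta^*+th)\,dt\;h.$$

Consequently, uniformly in $K\in\mathcal K$,

$$\Delta_K(\theta^*+h)=\tfrac12h^\top A_Kh+o(|h|^2).\tag{19}$$

This expansion has no linear term at any $K$, which is why $K_n$ may grow arbitrarily slowly.

The function $\Delta_K(\theta)$ is jointly continuous. It is positive for $\theta\ne\theta^*$, by Theorem 2 for finite $K$ and by positivity of the Kullback–Leibler divergence for $K=\infty$. Compactness and (19) give $c_2>0$ with

$$\Delta_K(\theta)\ge c_2|\theta-\theta^*|^2\quad\text{on }\mathcal K\times\Theta.\tag{20}$$

**Step 4 (Fluctuations).** Let $\mathbb G_nf=n^{-1/2}\sum_i(f(x_i)-\mathbb E_{\theta^*}f)$. The average objective, minus its value at $\theta^*$, is

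$$M_n(\theta)=\Delta_K(\theta)+n^{-1/2}W_n(\theta),\qquad W_n(\theta^*)=0,\qquad\nabla W_n(\theta)=\mathbb G_ng_K(\theta,\cdot).$$

Let $B_\delta=\Theta\cap B(\theta^*,\delta)$ and fix $m>\max\{P,2\}$. For $\delta\le\operatorname{diam}\Theta$, the set $B_\delta$ is convex and has volume at least a constant times $\delta^P$. Morrey's inequality on convex sets ([24, Lemma 7.16] and Hölder's inequality) then gives, for every $C^1$ function $W$,

$$\sup_{B_\delta}|W-W(\theta^*)|^m\le\frac{C\delta^m}{\operatorname{vol}B_\delta}\int_{B_\delta}|\nabla W|^m.$$

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\mathbb G_nf|^m\le C\|f\|_{L^m(p^*)}^m$. Apply both inequalities to $W_n$, and to $W_n$ minus its linear part at $\theta^*$. By Step 2, uniformly in $n$ and $K$,

$$\mathbb E\sup_{B_\delta}|W_n|^m\le C\delta^m\quad\text{for all }\delta>0,\tag{21}$$

$$\mathbb E\sup_{\theta\in B_\delta}\big|W_n(\theta)-(\theta-\theta^*)^\top\mathbb G_ng_K(\theta^*,\cdot)\big|^m=o(\delta^m)\quad\text{as }\delta\to0.\tag{22}$$

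**Step 5 (The estimator).** Put $\hat h=\sqrt n(\hat\theta_{n,K}-\theta^*)$. If $t<|\hat h|\le2t$, then $M_n(\hat\theta_{n,K})\le0$ and (20) imply

$$\sup_{B_{2t/\sqrt n}}|W_n|\ge c_2t^2/\sqrt n.$$

By (21), this event has probability at most $Ct^{-m}$. Summing over $t=1,2,4,\dots$ bounds $\mathbb E|\hat h|^2$ uniformly in $n$ and $K$. This proves (a).

For any sequence $K_n\in\mathcal K$, (19) and (22) give, uniformly over bounded $h$,

$$nM_n(\theta^*+h/\sqrt n)=\tfrac12h^\top A_{K_n}h+h^\top\mathbb G_ng_{K_n}(\theta^*,\cdot)+o_{\Pr}(1).$$

Both $\hat h$ and the minimizer of this quadratic are bounded in probability. The latter is feasible with probability tending to one, because $\theta^*$ is interior. Comparing the values at these two points and using uniform positive definiteness gives

$$\sqrt n(\hat\theta_{n,K_n}-\theta^*)=-A_{K_n}^{-1}\,\mathbb G_ng_{K_n}(\theta^*,\cdot)+o_{\Pr}(1).\tag{23}$$

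For fixed $K$, the central limit theorem gives asymptotic normality, with $\Sigma_K$ the covariance of $A_K^{-1}g_K(\theta^*,\cdot)$. By Steps 2 and 3,

$$-A_K^{-1}g_K(\theta^*,\cdot)\to I^{-1}s_{\theta^*}\quad\text{in }L^2(p^*)\text{ as }K\to\infty.$$

Hence $\Sigma_K\to I^{-1}$, which proves (b). If $K_n\to\infty$, the right side of (23) is $I^{-1}\mathbb G_ns_{\theta^*}+o_{\Pr}(1)$. The choice $K_n\equiv\infty$ gives the same expansion for the maximum likelihood estimator. This proves (c). ∎

## B. Limitations and future work

This paper is theoretical and reports no experiments. Theorem 4 concerns global minimizers of the loss averaged over model noise. It does not bound the number of stochastic gradient steps, and we prove convergence of training only for masses on a finite set. The variance of the pathwise gradient can grow with $K$. When $d=1$ and $\tau=0$, that gradient can fail to be integrable, so direct backpropagation calls for an offset.

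Theorems 3 and 4 require $\tau=0$, $0<r<2$, and a common supporting manifold. They give no rate in $K$, and we expect the likelihood limit to be approached slowly when $d$ is large. Theorem 2 holds in every dimension regardless of this rate. Future work could quantify the convergence of $\Sigma_K$, analyze an offset that vanishes with $K$, and decide whether Theorem 1 also holds in dimensions one and two.
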